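# THE PRICE OF CALIBRATION-FREE QUANTIZATION: AN EXACT RATE–DISTORTION REGION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibration-free quantizer for the key–value (KV) cache encodes each normalized vector separately, by a rule fixed before the model is known. We determine exactly which mean squared errors such quantizers can achieve as the dimension tends to infinity. The result covers any finite family of sources of unknown orientation, Gaussian or not. Each source must have a Gaussian noise floor, however small, and a concentrated norm and information density. The decoder may know the model. The converse holds for every encoder: its errors are at least those of Gaussian channels whose signal-to-noise ratios are all selected by one, possibly random, function attached to the encoder. A layered binning code meets this bound. For one Gaussian source of known spectrum, the optimal rate lies within 0.11 bit of calibrated transform coding. Not knowing the spectrum can cost far more. For every $K$ there are $K$ Gaussian sources on which matching calibrated codes takes essentially $K$ times their rate.

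## 1 INTRODUCTION

HybridQuant (Anonymous, 2027) asks three things of a per-vector KV quantizer: no fitting to data, a predetermined rate, and validity across models. It meets them by rotating each vector and coding it as an isotropic Gaussian. That paper also notes what is lost, namely the gain that calibrated transform coders draw from correlation (its Remark J.4). We ask how much of this loss the three requirements force, over all possible encoders.

**The difficulty.** To an encoder that does not know the orientation of the data, a single vector looks uniform on the sphere. The decoder sees the whole cache and can learn its distribution. So the encoder might store a short hash of a fine quantization, which only a decoder facing highly structured data could resolve. It might mix many such hashes with ordinary codes, or do something else entirely. A converse must cover all these possibilities, for several sources at once.

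**One function describes the encoder.** We attach to the encoder a nondecreasing *profile* $p(s)$, bounded on average by the rate. Let $I(s)$ be the information per coordinate that a source sends through a Gaussian channel of signal-to-noise ratio (SNR) $s$. The source is then reconstructed no better than from the channel whose SNR maximizes $p(s)-I(s)$. All sources face the same $p$, and this determines the trade-off between them.

**Contributions.** Table 1 lists the results. Sources satisfy Definition 3.1, and all statements except the last concern $d\to\infty$.

Table 1: Results and scope.

| Result | Where | Scope |
|---|---|---|
| One profile bounds the errors on all sources | Theorem 4.1 | any per-vector encoder, fixed or variable length |
| Exact rate–distortion region | Theorem 4.2 | finitely many sources, informed decoder |
| Exact price of an unknown eigenbasis | Corollary 5.1 | one Gaussian source |
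| Optimality on isotropic data caps the SNR on all data | Corollary 5.2 | any other source |
| Area law; a factor $K$ for $K$ spectra | Corollary 5.3 | low-rank Gaussians with a noise floor |
| The decoder can learn the model from the cache | Proposition 4.3 | fixed $d$, i.i.d. vectors, cache length $\to\infty$ |

## 2 RELATED WORK

**Data-oblivious quantization.** TurboQuant (Zandieh et al., 2026) and HybridQuant measure themselves against the isotropic Gaussian rate–distortion function, which spherical codes attain on any input (Sakrison, 1968). Ben-Basat et al. (2026) justify fast Hadamard rotations in such schemes. Kipnis & Reeves (2021) show that a random spherical code behaves like a Gaussian channel for a decoder that knows the prior. Their theorem concerns one code; Theorem 4.1 is a converse for all codes.

**Universality.** The closest recent result is by Harbuzova et al. (2026). There the source is isotropic, and the *encoder* alone knows a quadratic distortion metric. They give an achievable curve and prove that it lies within 0.11 bit of water-filling. The same curve is the one-source Gaussian case of our problem, in which the *decoder* is informed, and we prove it optimal for that problem. We know of no earlier matching converse here, even for one Gaussian source with a general spectrum.

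**Side information.** Binning is due to Wyner & Ziv (1976) and layered binning to Heegard & Berger (1985), who solved the case of degraded side information. Unal & Wagner (2016) treat some non-degraded vector Gaussian cases with two decoders. Our code uses these classical ideas. The main contribution is the converse, which assumes no ordering of the sources.

**Inference through a random rotation.** Our main tool, Theorem D.3, is a formula of the kind conjectured by Reeves (2017). Li et al. (2024) prove such a formula for linear models with i.i.d. priors at high temperature. Quantizer cells are arbitrary sets, so we need a pointwise version for arbitrary laws. We borrow the Hamilton–Jacobi viewpoint from Chen et al. (2022) and the single-crossing property from Guo et al. (2011).

## 3 SETTING AND METHOD

Let $S=\{x\in\mathbb R^d:|x|^2=d\}$ and $\bar x=\sqrt d\,x/|x|$. The letters $Z,G$ denote fresh standard Gaussians. Rates are in nats per coordinate unless stated otherwise. The *information density* of a channel is $\log[\mathrm p(\text{output}\mid\text{input})/\mathrm p(\text{output})]$.

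### 3.1 Sources and quantizers

**Definition 3.1 (Source).** A sequence of nonzero random vectors $X\in\mathbb R^d$ is *stable with curve* $J$ if:

- $\mathbb E\,\big||X|^2/d-1\big|\to0$;
- for each $s\ge0$, the information density of $X\mapsto\sqrt sX+Z$, divided by $d$, tends to $J(s)$ in probability.

A *source* is $V=\rho X+\sqrt{1-\rho^2}\,Z$, with $X$ stable and $\rho\in(0,1)$ fixed.

By the chain rule, $V$ is stable with curve
$$I(s)=\tfrac12\log\big(1+(1-\rho^2)s\big)+J(\psi(s)),\qquad \psi(s)=\frac{\rho^2s}{1+(1-\rho^2)s}.\tag{1}$$
This curve is concave, strictly increasing and unbounded. Put $m(s)=2I'(s+)$. Wherever $I$ is differentiable, this is the limiting minimum mean squared error (MMSE) at SNR $s>0$.

For example, $X$ may have i.i.d. coordinates, or be a fixed bias vector. Another example is a *Gaussian source* $V\sim\mathcal N(0,\Sigma)$, with trace $d$, eigenvalues in a fixed compact subset of $(0,\infty)$, and limiting spectrum $\mu$. Then
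$$I(s)=\tfrac12\int\log(1+s\lambda)\,d\mu,\qquad m(s)=\int\frac{\lambda}{1+s\lambda}\,d\mu.\tag{2}$$

**Definition 3.2 (Calibration-free quantizer).** Fix sources $V_1,\dots,V_K$. A *model* is a pair $(j,O)$ with $O\in SO(d)$; it produces the input $Y=O\bar V_j$. The encoder sees $Y$, an independent shared seed $\omega$ and private coins. It outputs a word $M$ of a prefix code, which may depend on $\omega$. The decoder sees $(M,\omega,j,O)$ and outputs $\hat Y$.

A tuple $(R,D_1,\dots,D_K)$ is *achievable* if some sequence of quantizers has, uniformly over models, expected length at most $d(R+o(1))$ and $\mathbb E|Y-\hat Y|^2\le d(D_j+o(1))$.

The norm is stored separately, as in HybridQuant. Random rotations, dithers, lattices, trellises and static entropy codes all fit this definition.

### 3.2 The layered quantizer

Choose resolutions $s_1<\dots<s_K$ and a budget for each layer. The seed generates a tree of isotropic Gaussian codewords and gives each node a short random label. The encoder walks down the tree so that its node at depth $k$ resembles an observation of $Y$ at SNR $s_k$. It stores only the labels along the way. A decoder searches, to the depth assigned to its source, for a path that has those labels and is plausible under its model. Appendix F gives the details.

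## 4 THEORY

Write $I_j,m_j$ for the curves of source $j$.

**Theorem 4.1 (Every encoder has a profile).** *Suppose a sequence of quantizers achieves $(R,D_1,\dots,D_K)$. There is a random continuous nondecreasing function $p$ on $[0,\infty)$, with $p(0)=0$ and $\mathbb E\,p(\infty)\le R$, such that for every $j$*
$$D_j\ \ge\ \mathbb E\,m_j(s_j),\qquad s_j=\text{the largest maximizer of } p-I_j .$$

The profile is computed from the encoder's cells alone, along a subsequence of dimensions (equation (9)). It is random because an encoder may treat different inputs or seeds differently. Appendix E proves the theorem.

For $s\in[0,\infty)^K$ define the *longest chain*
$$\Lambda(s)=\max_{j_1,\dots,j_k}\ \sum_{l=1}^k\big[I_{j_l}(s_{j_l})-I_{j_l}(s_{j_{l-1}})\big],\qquad s_{j_0}:=0,$$
where the maximum is over nonempty sequences of distinct indices.

**Theorem 4.2 (The calibration-free region).** *For any sources $V_1,\dots,V_K$, the achievable tuples form the closed convex hull of*
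$$\big\{(R,D):\ R\ge\Lambda(s)\text{ and }D_j\ge m_j(s_j)\text{ for all }j,\ \text{for some }s\in[0,\infty)^K\big\}.$$
*The points of this set are achieved by fixed-length layered quantizers.*

*Proof of the converse.* In Theorem 4.1, maximality of $s_j$ gives
$$I_j(s_j)-I_j(t)\le p(s_j)-p(t)\quad\text{for all }t\ge0.\tag{3}$$
Along any chain the right sides telescope, so $\Lambda(s)\le p(\infty)$. Thus $(R,D)$ dominates the mean of $(\Lambda(s),m_1(s_1),\dots,m_K(s_K))$, which lies in the hull. Achievability is proved in Appendix F. □

The converse gives the decoder the model for free. With a long enough cache, the code does not need this help.

**Proposition 4.3 (Blind decoding).** *Fix $d$ and a layered quantizer, and allow one extra bit per vector. Suppose the cache holds $n$ i.i.d. vectors from an unknown law on $S$, encoded with independent seeds. There is a decoder that sees only the words and seeds, and whose error as $n\to\infty$ is at most that of the best informed decoder for the original quantizer.*

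## 5 CONSEQUENCES

**Corollary 5.1 (An unknown eigenbasis is cheap).** *For one Gaussian source, the least rate achieving error $m(s)$ is exactly $I(s)$, with $I,m$ as in (2).*

*Proof.* Here $\Lambda=I$, so it suffices to show that the curve $(I,m)$ is convex. With $v=\lambda/(1+s\lambda)$, its slope is $-2\int v^2/\int v$. This is nondecreasing in $s$, because $\partial_sv=-v^2$ and $(\int v^2)^2\le\int v\int v^3$. □

Harbuzova et al. (2026, Theorem 3) prove that curve (2) exceeds the water-filling rate by at most 0.11 bit, for every spectrum and distortion. As $D\to0$ it equals $\frac12\int\log(\lambda/D)\,d\mu+o(1)$. So an encoder that never sees the eigenvectors can collect the whole high-resolution transform-coding gain. It must, however, be built for the right resolution.

**Corollary 5.2 (The cost of isotropic optimality).** *Let $V_1$ be isotropic Gaussian. If $(R,D)$ is achievable and $D_1=e^{-2R}$, then $D_j\ge m_j(e^{2R}-1)$ for every $j$. These bounds can be attained simultaneously.*

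*Proof.* We have $m_1=e^{-2I_1}$, and $I_1(s_1)\le p(s_1)\le p(\infty)$ by (3). Equality in Jensen's inequality forces $I_1(s_1)=p(s_1)=p(\infty)=R$ almost surely. So $p$ is constant beyond $s_1=e^{2R}-1$, and $s_j\le s_1$. For attainment, $\Lambda(s,\dots,s)=\max_jI_j(s)=\frac12\log(1+s)$. □

For $\alpha\in(0,1]$, the *rank-$\alpha$ source with floor $\delta$* has $1-\rho^2=\delta$ and $X$ isotropic Gaussian on a subspace of dimension $\lceil\alpha d\rceil$. Take $\alpha=1/4$, a rate of 2 bits, and $\delta\to0$. A calibration-free quantizer built for this source reaches 48.2 dB. One that is optimal on isotropic data reaches at most 17.9 dB, whatever its decoder does.

**Corollary 5.3 (An unknown spectrum is expensive).**

*(a) Area law. For ranks $1\ge\alpha_1>\dots>\alpha_K>\alpha_{K+1}=0$ and any common floor, every achievable tuple satisfies*
$$\sum_{k=1}^K(\alpha_k-\alpha_{k+1})\,\tfrac12\log\frac1{D_k}\ \le\ R+\tfrac12\sum_{k=2}^K\alpha_k\log\frac{\alpha_{k-1}}{\alpha_k}\ \le\ R+\tfrac12 .$$

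*(b) For all $K$, $R_0>0$ and $\varepsilon>0$, there are $K$ Gaussian sources such that matching the rate-$R_0$ Shannon distortion of each requires $R\ge KR_0-\varepsilon$.*

*Proof.* (a) The top eigenvalue of source $k$ is $\lambda_k=\delta+(1-\delta)/\alpha_k$. Hence $m_k(s)\ge1/(1+s\lambda_k)$ and $1\le\lambda_k/\lambda_{k-1}\le\alpha_{k-1}/\alpha_k$.

Put $t_k=\max_{l\le k}s_l$ and $b_k=\frac12\log(1+t_k\lambda_k)$, with $t_0=b_0=0$. Theorem 4.1 and Jensen's inequality give $\frac12\log(1/D_k)\le\mathbb Eb_k$. Either $t_k=t_{k-1}$ or $t_k=s_k$, so (3) gives
$$p(t_k)-p(t_{k-1})\ge\frac{\alpha_k}2\log\frac{1+t_k\lambda_k}{1+t_{k-1}\lambda_k}\ge\alpha_k(b_k-b_{k-1})-\frac{\alpha_k}2\log\frac{\alpha_{k-1}}{\alpha_k},$$
with the last term absent for $k=1$. Sum over $k$ and take expectations. The second inequality follows from $\log x\le x-1$.

(b) Take $\alpha_k=N^{1-k}$. As $\delta\to0$, the Shannon distortion of source $k$ tends to $e^{-2R_0/\alpha_k}$. Part (a) then gives $R\ge KR_0(1-1/N)-\frac{\log N}{2(N-1)}-o(1)$. Choose $N$ large and then $\delta$ small. □

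**What this means for design.** Precision, integrated over rank, cannot exceed the rate by more than half a nat. In the worst case, one code for $K$ spectra is no shorter than $K$ calibrated codes stored side by side. For a Gaussian source, the valuable output of calibration is a single resolution $s$; given that number, the eigenvectors are worth at most 0.11 bit.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The region is asymptotic, with no error bound at $d=128$, and it concerns squared error. The noise floor stays fixed as $d$ grows. The layered quantizer takes exponential time, and Proposition 4.3 does not bound the cache length needed. Encoders that use other tokens of the cache lie outside Definition 3.2. We report no experiments.

**Conclusion.** Within this setting, the trade-off between calibration and rate has an exact answer. It depends on each source only through its behavior in Gaussian noise, and it is given by the longest chain $\Lambda$.

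## A OVERVIEW OF THE APPENDIX

With a random orientation, the decoder holds two pieces of knowledge: the law of the source and the encoder's cell. They are linked by a rotation. Appendix C shows that the information in such an experiment obeys a differential equation. Appendix D solves the equation, and Appendix E deduces Theorem 4.1. Appendix F analyzes the layered quantizer.

**Notation.** We write $\mathsf I$ for mutual information, $\mathrm{Id}$ for the identity matrix and $\preceq$ for the positive semidefinite order. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

**Standard facts.** Let $\Xi$ be a bounded random $d\times k$ matrix. It is observed through $\Xi B^{1/2}+G$, together with any fixed side information. Let $\hat\Xi$ be its posterior mean.

- **(F1)** The mutual information is concave in $B\succeq0$, with gradient $\frac12\mathbb E(\Xi-\hat\Xi)^\top(\Xi-\hat\Xi)$. This gradient is nonincreasing for $\preceq$. For $k=1$, $\frac{d}{dB}\mathbb E\operatorname{tr}\operatorname{Cov}=-\mathbb E\operatorname{tr}(\operatorname{Cov}^2)$, where $\operatorname{Cov}$ is the posterior covariance (Guo et al., 2011; Reeves et al., 2018).
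- **(F2)** Also observing $t\,\Xi\Delta^{1/2}+\mathcal B_t$ for $t\le\tau$, with $\mathcal B$ a Brownian motion, raises $B$ to $B+\tau\Delta$. By Girsanov's theorem it raises the information density by $\int_0^\tau e_t\cdot d\mathcal B_t+\frac12\int_0^\tau|e_t|^2dt$, where $e_t=(\Xi-\hat\Xi_t)\Delta^{1/2}$ (Venkat & Weissman, 2012).
- **(F3)** The Poincaré constant is $1$ for the standard Gaussian and $O(1/n)$ for Haar measure on $SO(n)$ in the Frobenius metric (Meckes, 2019, Chapter 5).

## B CONDITIONING AND NORMALIZATION

**Lemma B.1.** *Fix a channel. Let $\iota,\iota'$ be its information densities for the priors $\pi$ and $\pi'=\pi(\cdot\mid E)$. Under $\pi'$, we have $\iota'-\iota\ge\log\pi(E)$ and $\mathbb Ee^{\iota'-\iota}\le1$. So if $\pi(E)\ge1/d$, then $(\iota'-\iota)/d\to0$ in probability.*

*Proof.* The difference is $\log(\mathrm p/\mathrm p')$, where the output densities satisfy $\mathrm p\ge\pi(E)\mathrm p'$. □

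**Lemma B.2.** *If $X$ is stable, so is $\bar X$, with the same curve and with convergence in $L^1$.*

*Proof.* By Lemma B.1 we may condition on $|X-\bar X|\le\varepsilon_d\sqrt d$, where $\varepsilon_d\to0$ slowly. The information density is
$$-\log\int\exp\big(\sqrt s\,Z\cdot(x-X)-s|x-X|^2/2\big)\,\pi(dx).$$
Normalizing $x$ and $X$ changes the exponent by $O(\varepsilon_d(d+\sqrt d|Z|))$. On $S$ the information density is $O(d+\sqrt d|Z|)$, which gives uniform integrability. □

In particular, the uniform law on $S$ has curve $\frac12\log(1+s)$.

## C TWO VECTORS LINKED BY A ROTATION

For $\rho\in(-1,1)$ put $\kappa=1/(1-\rho^2)$ and $\beta=\rho\kappa$, so that
$$\Sigma_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad\Sigma_\rho^{-1}=\begin{pmatrix}\kappa&-\beta\\-\beta&\kappa\end{pmatrix},\qquad\frac{d\kappa}{d\beta}=\frac{2\beta}{1+2\beta\rho}.$$

**The experiment.** Draw $(X,Y)$ from a law $\pi$ on $S\times S$. Draw $U\in SO(d)$ with Haar density proportional to $e^{\beta Y\cdot UX}$. Let $\Xi=[UX,Y]\in\mathbb R^{d\times2}$. For a $2\times2$ matrix $B\succeq0$, observe $U$ and $W=\Xi B^{1/2}+G$. With $\xi=[Ux,y]$, the information density is
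$$\iota=-\log\int\exp\Big(\beta(y\cdot Ux-Y\cdot UX)+G\cdot(\xi-\Xi)B^{1/2}-\tfrac12|(\xi-\Xi)B^{1/2}|^2\Big)\,\pi(dx,dy).\tag{4}$$
Set $F(\rho,B)=\mathbb E[\iota\mid X,Y]/d$ and $\theta=Y\cdot UX/d$.

**Lemma C.1.** *Uniformly in $\pi$, in $(X,Y)$ and on compact sets of parameters:*

- *$\|\theta-\rho\|_{L^4}=O(d^{-1/2})$ and $\operatorname{Var}(\iota\mid X,Y)=O(d)$;*
- *$F$ is bounded and Lipschitz in $(\rho,B^{1/2})$, with constants independent of $d$.*

*Proof.* The variable $\theta$ is independent of $(X,Y)$, with density proportional to $e^{\beta d\theta}(1-\theta^2)^{(d-3)/2}$. This density is $(d-3)$-strongly log-concave with mode $\rho+O(1/d)$, which gives the first bound.

By (4), the size of $\iota$ and its Lipschitz constants in $U$ and $B^{1/2}$, for the operator norm, are $O(d+\sqrt d|G|)$. Its Lipschitz constant in $G$ is $O(\sqrt d)$.

Given $(X,Y)$, write $U=O_1\mathcal R(\theta)O_2$. Here $O_1,O_2$ are independent Haar elements of the stabilizers of $Y$ and $X$. The factor $\mathcal R(\theta)$ is a fixed rotation taking $X$ to $Y$, followed by a planar rotation through $\arccos\theta$. Since $\|\mathcal R(\theta)-\mathcal R(\rho)\|=O(|\theta-\rho|)$, replacing $\theta$ by $\rho$ changes $\iota$ by $O(\sqrt d)$ in $L^2$. Now (F3), applied to $O_1,O_2,G$, bounds the variance.

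Finally, $\partial_\beta F=\mathbb E[\partial_\beta\iota\mid X,Y]/d+\operatorname{Cov}(\theta,\iota\mid X,Y)=O(1)$. □

Let $\mathcal A=\{A\succ0:(A^{-1})_{11}\le1,\ (A^{-1})_{22}\le1\}$. This set of $2\times2$ matrices is closed, convex and upward closed for $\preceq$. It consists exactly of the matrices $\Sigma_\rho^{-1}+B$; one may take $\rho=(A^{-1})_{12}$.

**Definition C.2.** A continuous concave $f:\mathcal A\to\mathbb R$ is *admissible* if, at its interior points of differentiability, $C=2\nabla f$ satisfies:

- (A1) $0\preceq C(A)\preceq A^{-1}$;
- (A2) $A\preceq A'$ implies $C(A)\succeq C(A')$;
- (A3) $C_{12}=b\det C$, where $b=-A_{12}$.

By (A1), admissible functions are Lipschitz with an absolute constant.

**Proposition C.3.** *Suppose that, for a sequence of priors, $\iota/d$ tends in probability to a deterministic $\Phi(\rho,B)$ for all $(\rho,B)$. Then $\Phi(\rho,B)=f(\Sigma_\rho^{-1}+B)$ for an admissible $f$.*

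*Proof.* The functions $\Phi_d=\mathbb E\iota/d$ converge to $\Phi$ and are concave in $B$. Write $C_d(B)=2\nabla_B\Phi_d$. Fix $\rho$ and a point $B\succ0$ at which $\Phi(\rho,\cdot)$ is differentiable. Put $C=2\nabla_B\Phi$, $A=\Sigma_\rho^{-1}+B$ and $b=\beta-B_{12}$. By concavity, $C_d(B)\to C$, and for $\Delta\succeq0$
$$\lim_{\tau\downarrow0}\ \limsup_{d}\ \operatorname{tr}\big(C_d(B)-C_d(B+\tau\Delta)\big)=0.\tag{5}$$
Since $\Xi^\top\Xi/d\to\Sigma_\rho$, comparison with the best linear estimator gives $0\preceq C\preceq A^{-1}$.

*Step 1: overlaps concentrate.* Let $\mathcal C$ be the $2d\times2d$ posterior covariance of $\Xi$. Using a further observation of SNR $\tau$ linearly lowers the squared error by at least $\tau\|\mathcal C\|^2/(1+\tau\|\mathcal C\|)\ge\|\mathcal C\|-1/\tau$. So (5) with $\Delta=\mathrm{Id}$ gives
$$\mathbb E\|\mathcal C\|=o(d).\tag{6}$$

In (F2) the stochastic integral has variance $O(d)$. The hypothesis therefore gives, in probability,
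$$\frac1{\tau d}\int_0^\tau|e_t|^2dt\ \to\ \frac2\tau\big(\Phi(\rho,B+\tau\Delta)-\Phi(\rho,B)\big).$$
Also $\mathbb E|\hat\Xi_t-\hat\Xi_0|^2=d\operatorname{tr}(C_d(B)-C_d(B+t\Delta))$. Letting $\tau\downarrow0$ and using (5), we get $|e_0|^2/d\to\operatorname{tr}(\Delta C)$ in probability. As $\Delta\succeq0$ is arbitrary, $(\Xi-\hat\Xi)^\top(\Xi-\hat\Xi)/d\to C$.

Let $\xi$ be an independent draw from the posterior. The entries of $(\Xi-\hat\Xi)^\top\hat\Xi/d$ and $(\xi-\hat\Xi)^\top\Xi/d$ have second moments at most $\mathbb E\|\mathcal C\|/d$. Hence, boundedly and in probability,
$$(\Xi-\hat\Xi)^\top\Xi/d\to C,\qquad(\Xi-\xi)^\top\Xi/d\to C.\tag{7}$$

*Step 2: Haar integration by parts gives (A3).* Define $h_1,h_2$ by $WB^{1/2}=[Uh_1,h_2]$, and let $k=(B^{-1})_{12}$. Consider the joint density of $(x,y,U,h_1,h_2)$ with respect to $\pi\otimes\text{Haar}\otimes\text{Lebesgue}$. It equals a function of $(h_1,h_2)$ times
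$$\exp\big(-k\,h_2\cdot Uh_1+b\,y\cdot Ux+h_1\cdot x+h_2\cdot y\big).$$

Write $\tilde x=Ux$. Let $\langle\cdot\rangle$ be the posterior average, let $^\circ$ denote centering by it, and put $T=\langle\tilde x^\circ y^{\circ\top}\rangle$. Let $\partial_{ij}$ be the derivative along $U\mapsto e^{t(E_{ij}-E_{ji})}U$ with $h_1,h_2$ fixed, where $E_{ij}$ is a matrix unit. With $g_{ij}=b(y_i\tilde x_j-y_j\tilde x_i)$,
$$\partial_{ij}T_{ij}=\mathbf 1_{i\ne j}T_{jj}+\langle\tilde x_i^\circ y_j^\circ g_{ij}\rangle-T_{ij}\langle g_{ij}\rangle .$$
The log-density of $(U,h_1,h_2)$ has derivative $\langle g_{ij}\rangle-k\,\partial_{ij}(h_2\cdot Uh_1)$.

Integrate by parts and sum over $i,j$. The terms $T_{ij}\langle g_{ij}\rangle$ cancel. The terms containing $k$ total at most $2|k|\,\mathbb E\big[\|\mathcal C\||h_1||h_2|\big]$. This is $o(d^2)$ by (6), the bound $\|\mathcal C\|\le2d$ and Cauchy–Schwarz. What remains is
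$$(d-1)\,\mathbb E\operatorname{tr}T=b\,\mathbb E\big\langle(\tilde x^\circ\!\cdot\tilde x)(y^\circ\!\cdot y)-(\tilde x^\circ\!\cdot y)(y^\circ\!\cdot\tilde x)\big\rangle+o(d^2).$$
The left side is $d(d-1)(C_d)_{12}$. Since $\Xi$ is itself a posterior draw, the expectation on the right is $\mathbb E\det\big((\Xi-\hat\Xi)^\top\Xi\big)$. By (7), $C_{12}=b\det C$.

*Step 3: the derivative in $\beta$.* The explicit derivative $\partial_\beta\iota=Y\cdot UX-\langle y\cdot Ux\rangle$ has mean zero. Therefore $\partial_\beta\Phi_d=\operatorname{Cov}(\theta,\iota)$.

Let $\tilde X=UX$ and $\Omega=(Y\tilde X^\top-\tilde XY^\top)/d$. Let $\partial_\Omega$ be the derivative along the vector field $U\mapsto\Omega U$, now with $X,Y,G$ fixed. This field has divergence $-(d-1)\theta$, and $\partial_\Omega\theta=1-\theta^2$. Integration by parts gives
$$\mathbb E\,\partial_\Omega\iota=\operatorname{Cov}\big((d-1)\theta-\beta d(1-\theta^2),\ \iota\big)=d(1+2\beta\rho)\operatorname{Cov}(\theta,\iota)+O(\sqrt d).$$
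The last step expands around $\theta=\rho$ and applies Lemma C.1 conditionally on $(X,Y)$.

We can also compute $\partial_\Omega\iota$ from (4). The term involving $G$ is $O(\sqrt d)$ in $L^1$, because $|\Omega|\le2$ and $\Omega$ is independent of $G$. For the other terms use the identity $w^\top\Omega v=d\det([v,w]^\top\Xi/d)$. With (7), this gives
$$\mathbb E\,\partial_\Omega\iota/d\ \to\ \beta\det\Sigma_\rho-\beta\det(\Sigma_\rho-C)+B_{12}\det C=\beta(\operatorname{tr}C-2\rho C_{12})-b\det C .$$
By Step 2,
$$\partial_\beta\Phi_d\ \to\ \frac{\beta\operatorname{tr}C}{1+2\beta\rho}-C_{12}=\operatorname{tr}\big(\nabla_B\Phi\ \partial_\beta\Sigma_\rho^{-1}\big).$$

*Step 4: only $A$ matters.* The last convergence holds almost everywhere, and $\partial_\beta\Phi_d$ is locally bounded uniformly in $d$. So the locally Lipschitz function $\Phi(\rho,A-\Sigma_\rho^{-1})$ has weak $\rho$-derivative zero on $\{\Sigma_\rho\succ A^{-1}\}$. For fixed $A$ this set is an interval of $\rho$. By continuity, $\Phi(\rho,B)=f(\Sigma_\rho^{-1}+B)$ everywhere, for a continuous $f$.

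Near an interior point $A$, and at every $A'\succeq A$, a single value of $\rho$ can be used. So concavity and (A2) follow from (F1). Properties (A1) and (A3) were shown above. □

## D SOLVING THE EQUATION

Equation (A3) holds only where $f$ is differentiable, which would normally not give uniqueness. Monotonicity (A2) supplies the missing condition.

**Lemma D.1 (Uniqueness).** *Two admissible functions that agree on diagonal matrices agree wherever $A_{12}\le0$.*

*Proof.* Call them $f$ and $g$. By symmetry it suffices to prove $f\le g$.

*Smoothing.* Choose a basis $P_1,P_2,P_3$ of the symmetric matrices with each $P_i\succ0$. Let $N=\sum u_iP_i$, with the $u_i$ independent and uniform on $[0,1]$. Then $f_\varepsilon(A)=\mathbb Ef(A+\varepsilon N)$ is continuously differentiable on $\mathcal A$. The matrix $C_\varepsilon=2\nabla f_\varepsilon=\mathbb E\,C(A+\varepsilon N)$ satisfies (A1).

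On $2\times2$ matrices the determinant is a quadratic form, nonnegative on semidefinite matrices. So if $C(u)$ is monotone in a real random variable $u$, and $u'$ is an independent copy,
$$\mathbb E\det C(u)-\det\mathbb EC(u)=\tfrac12\mathbb E\det\big(C(u)-C(u')\big)\ge0 .$$
Apply this to $u_1,u_2,u_3$ in turn; partial averages remain monotone by (A2). Together with (A3), it gives for $b=-A_{12}\ge0$
$$\chi(C_\varepsilon)\ge-O(\varepsilon),\qquad\text{where }\chi(C)=C_{12}-b\det C .$$

*A maximum principle.* Fix $L,\eta>0$. Maximize $\Theta=f_\varepsilon-g-\eta b$ over the compact set
$$\mathcal K=\{A\in\mathcal A:\ b\ge0,\ \operatorname{tr}A+4b\le L\}.$$
Suppose a maximizer $A$ has $b>0$. Let $C'$ be a limit of $2\nabla g$ along points of differentiability tending to $A$. Then $C'/2$ is a supergradient of $g$ at $A$, $C'$ satisfies (A1), and $\chi(C')=0$. Put
$$\bar C=\tfrac12(C_\varepsilon+C'),\qquad\dot A=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}-b\operatorname{adj}\bar C+\varepsilon\,\mathrm{Id}.$$

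For small $\varepsilon$, the direction $\dot A$ points into $\mathcal K$:

- Since $\bar C_{12}\ge-O(\varepsilon)$, we have $\dot b=-\frac12-b\bar C_{12}\le-\frac14$. Also $\operatorname{tr}\dot A\le2\varepsilon$, so $\operatorname{tr}A+4b$ decreases.
- Let $\Gamma=A^{-1}$. The $2\times2$ adjugate preserves $\preceq$, so $b\,\Gamma(\operatorname{adj}\bar C)\Gamma\preceq b(\det\Gamma)\Gamma=\Gamma_{12}\Gamma$. Hence
$$\dot\Gamma_{ii}=-(\Gamma\dot A\Gamma)_{ii}\le-\Gamma_{ii}\Gamma_{12}+\Gamma_{12}\Gamma_{ii}-\varepsilon(\Gamma^2)_{ii}<0 .$$

Because $\chi$ is quadratic, with gradient $\dot A-\varepsilon\,\mathrm{Id}$ at $\bar C$,
$$\operatorname{tr}\big((C_\varepsilon-C')\dot A\big)=\chi(C_\varepsilon)-\chi(C')+O(\varepsilon)\ge-O(\varepsilon).$$
So $\Theta$ increases along $\dot A$ at rate at least $\eta/4-O(\varepsilon)$. For small $\varepsilon$ this contradicts maximality.

Thus the maximizer is diagonal, and $\Theta\le O(\varepsilon)$ on $\mathcal K$. Let $\varepsilon\to0$, then $\eta\to0$, then $L\to\infty$. □

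**Lemma D.2 (The solution).** *Let $i_1,i_2$ each be a pointwise limit of curves $h\mapsto\mathsf I(X;\sqrt hX+Z)/d$ with $X\in S$. For $u\in[0,1]$ put $\varphi_k(u)=\sup_{h\ge0}[i_k(h)-\frac12\log(1+hu)]$. Then*
$$g(A)=\min_{u\in[0,1]^2}\Big\{\tfrac12\log\det\big(\mathrm{Id}+\operatorname{diag}(u)(A-\mathrm{Id})\big)+\varphi_1(u_1)+\varphi_2(u_2)\Big\}\tag{8}$$
*is admissible. Moreover $i_k(h)=\min_u[\frac12\log(1+hu)+\varphi_k(u)]$, so $g(A)=i_1(A_{11}-1)+i_2(A_{22}-1)$ for diagonal $A$.*

*Proof.* By (F1), the normalized MMSE $v(h)$ in dimension $d$ satisfies $v(0)\le1$ and $v'\le-v^2$. Unless $v\equiv0$, the function $1/v(h)-h$ is therefore nondecreasing and at least $1$.

Given $h_0$, set $1/u=1/v(h_0)-h_0$, or $u=0$ if $v\equiv0$. The information curve minus $\frac12\log(1+hu)$ is then maximal at $h_0$. Passing to a subsequential limit of these $u$ proves the representation of $i_k$. Also $\varphi_k$ is nonnegative and lower semicontinuous, with $\varphi_k(1)=0$.

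Let $\ell_u(A)$ be the first term in (8). Its determinant is bilinear in $(u_1,u_2)$ with positive corner values, so $\ell_u(A)$ is jointly smooth. For $u_1u_2>0$,
$$\ell_u(A)=\tfrac12\log\det(A+e)+\tfrac12\log(u_1u_2),\qquad e=\operatorname{diag}(1/u_k-1)\succeq0 .$$
Hence $\ell_u$ is concave, and $C_u=2\nabla\ell_u=(A+e)^{-1}$ satisfies (A1) and (A3). It increases with $u$ and decreases with $A$. These properties extend to all $u$ by continuity. Where $g$ is differentiable, $2\nabla g=C_u$ for every minimizer $u$. So only (A2) remains.

We use the exchange argument of Topkis (1978). For $A\preceq A'$,
$$\ell_{u\vee u'}(A)+\ell_{u\wedge u'}(A')\le\ell_u(A)+\ell_{u'}(A').$$
This follows from $\det(H)\det(H+P+Q)\le\det(H+P)\det(H+Q)$, valid for $H\succ0$ and $P,Q\succeq0$. Take $H=A+e\wedge e'$, $P=(e-e')_+$ and $Q=A'-A+(e'-e)_+$.

If $u,u'$ are minimizers at $A,A'$, it follows that $u\vee u'$ and $u\wedge u'$ are too. Finally, $C_{u\vee u'}(A)\succeq C_{u\wedge u'}(A')$. □

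We now remove the concentration hypothesis of Proposition C.3, which an arbitrary encoder need not satisfy. For a law $P$ on $S$, let $P_h$ be the law of $\sqrt hX+Z$ with $X\sim P$, and define
$$i_P(x;h)=\mathrm{KL}\big(\mathcal N(\sqrt h\,x,\mathrm{Id})\,\|\,P_h\big)/d .$$
For a product prior $P\otimes Q$, we have $F(0,\operatorname{diag}(h_1,h_2))=i_P(X;h_1)+i_Q(Y;h_2)$.

**Theorem D.3 (Arbitrary laws).** *For each $d$, let $(P,Q)$ be an arbitrary random pair of laws on $S$, and run the experiment with prior $P\otimes Q$. The random functions $F$ are tight for locally uniform convergence. Every subsequential limit in law $F^*$ satisfies, almost surely,*
$$F^*(\rho,B)=g(\Sigma_\rho^{-1}+B)\qquad(\rho\ge0,\ B\succeq0\text{ diagonal}).$$
*Here $g$ is given by (8), with $i_1(h)=F^*(0,\operatorname{diag}(h,0))$ and $i_2(h)=F^*(0,\operatorname{diag}(0,h))$. These two curves satisfy the hypothesis of Lemma D.2.*

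*Proof.* Tightness follows from Lemma C.1. Fix $F^*$ in the support of a limit law. Along the subsequence there are $\varepsilon_d\to0$ such that the event $E=\{\operatorname{dist}(F,F^*)\le\varepsilon_d\}$ has probability at least $1/d$. Choose a realization of $(P,Q)$ with $(P\otimes Q)(E)\ge1/d$, and let $\pi_d=(P\otimes Q)(\cdot\mid E)$.

By Lemmas C.1 and B.1, the normalized information density for the prior $\pi_d$ tends to $F^*$ in probability. Proposition C.3 does not require a product prior. It gives $F^*=f(\Sigma_\rho^{-1}+B)$ with $f$ admissible.

The curves $i_1,i_2$ are limits of the information curves of the marginals of $\pi_d$. The additivity of $F$ at $\rho=0$ passes to $F^*$, so $f=g$ on diagonal matrices. Lemmas D.1 and D.2 finish the proof. □

## E PROOF OF THEOREM 4.1

**Step 1: the profile.** Let the orientation be a Haar matrix $U$. For every source, the input $Y=U\bar V_j$ is uniform on $S$ and independent of $X_j$. So the law of $(Y,\omega,M)$ does not depend on $j$.

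Let $Q$ be the law of $Y$ given $(\omega,M)$, and put $r=-\frac1d\log\mathbb P(M\mid\omega)$. Kraft's inequality gives $\mathbb Er\le R+o(1)$. The measure $Q$ is at most $e^{dr}$ times the uniform law. Hence
$$i_Q(Y;h)\ge\tfrac12\log(1+h)-r-o(1).$$

Let $P_j$ be the law of $\bar X_j$, and let $F_j$ be the function $F$ for the prior $P_j\otimes Q$, evaluated at $(\bar X_j,Y)$. Pass to a subsequence on which $(r,F_1,\dots,F_K)$ converges in law to $(r^*,F_1^*,\dots,F_K^*)$. Then $\mathbb Er^*\le R$.

By Lemma B.2, the first curve of $F_j^*$ is $J_j$. The second curve, $i$, is the limit of $i_Q(Y;\cdot)$ and is the same for all $j$. It satisfies $i(0)=0$ and $\frac12\log(1+h)-r^*\le i(h)\le\frac12\log(1+h)$. Define
$$p(s)=\inf_{h\ge0}\big[\tfrac12\log(1+h+s)-i(h)\big].\tag{9}$$
Then $p$ is nondecreasing and Lipschitz, and $p(0)=0$. Letting $h\to\infty$ shows $p\le r^*$.

**Step 2: evaluating the formula.** Fix $j$ and drop it from the notation. Apply Theorem D.3 with $B=\operatorname{diag}(0,t)$. Since $i$ is unbounded, $\varphi_2(0)=\infty$, so we may write $u_2=1/(1+s)$ with $s\ge0$. With $w=t+s$, the determinant in (8) equals
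$$\frac{\kappa+w}{1+s}\,\big(1+u_1\psi(w)\big).$$
Minimizing $\frac12\log(1+u_1\psi(w))+\varphi_1(u_1)$ gives $J(\psi(w))$, by Lemma D.2. Also $\varphi_2(u_2)-\frac12\log(1+s)=-p(s)$. By (1),
$$F^*(\rho,\operatorname{diag}(0,t))=\tfrac12\log\kappa+\Psi(t),\qquad\Psi(t)=\min_{s\ge0}\,[I(t+s)-p(s)].$$

Let $Y_t=\sqrt t\,Y+Z$. Draw $U$ as in Appendix C, and call this the *ideal* experiment. By the chain rule and the boundedness of $F$, it satisfies
$$\mathsf I(Y;Y_t\mid U,\omega,M)/d\ \to\ \mathbb E[\Psi(t)-\Psi(0)].\tag{10}$$

**Step 3: the actual experiment also satisfies (10).** The two experiments give $(\bar X,Y,\omega,M,Y_t)$ the same law and differ only in $U$. In the actual one, given $X$, $|V|$ and $Y$, the matrix $U$ has density proportional to $e^{\beta'Y\cdot U\bar X}$, where $\beta'=\beta|X||V|/d$. We have $\mathbb E|\beta'-\beta|\to0$. This has two consequences:

- The conditional log-densities of $U$ differ by at most $2d|\beta'-\beta|$. By convexity, the divergence of the actual experiment from the ideal one is $o(d)$.
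- In both experiments $\theta\to\rho$ in probability. By the factorization in Lemma C.1, the two matrices $U$ can be coupled within $o(1)$ in expected operator norm.

In either experiment, let $\mathcal D(t)$ be the divergence of the law of $(\omega,M,U,Y_t)$ from $\mathrm{Law}(\omega,M)\otimes\text{Haar}\otimes\mathcal N(0,\mathrm{Id})$. Then
$$\mathsf I(Y;Y_t\mid U,\omega,M)=td/2-\mathcal D(t)+\mathcal D(0).$$
The ideal log-density with respect to this reference is
$$\mathcal L=\log\iint e^{\beta y\cdot Ux+\sqrt t\,y\cdot Y_t}\,P(dx)\,Q(dy)+\text{const},$$
which is $\beta d$-Lipschitz in $U$. The ideal $\mathcal D(t)$ is the ideal mean of $\mathcal L$. By the first consequence and data processing, the actual $\mathcal D(t)$ is the actual mean of $\mathcal L$ plus $o(d)$. By the second, these two means differ by $o(d)$. This proves (10) for the actual experiment.

**Step 4: from information to error.** The worst-case error over orientations is at least the Haar average. That average is at least the MMSE of $Y$ given $(U,\omega,M)$. So (F1) and (10) give, for every $t>0$,
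$$D_j\ge\frac2t\,\mathbb E[\Psi(t)-\Psi(0)].$$
Let $\sigma_t$ attain the minimum in $\Psi(t)$. By concavity,
$$\Psi(t)-\Psi(0)\ge I(\sigma_t+t)-I(\sigma_t)\ge\tfrac t2\,m(\sigma_t+t).$$
The $\sigma_t$ stay bounded as $t\downarrow0$, because $p$ is bounded and $I$ is not. Their limit points maximize $p-I$, so they are at most $s_j$. Since $m$ is nonincreasing and right-continuous, $\liminf_{t\downarrow0}m(\sigma_t+t)\ge m(s_j)$. Fatou's lemma gives $D_j\ge\mathbb E\,m_j(s_j)$. □

## F THE LAYERED QUANTIZER

### F.1 Achievability in Theorem 4.2

The achievable set is closed, by a diagonal argument. It is convex, because the seed can choose between quantizers. By concavity, the upper limit of the normalized MMSE at any SNR $s'>s$ is at most $m_j(s)$. Since $\Lambda$ is continuous, we may increase the $s_j$ slightly and relabel. It then suffices to take $0=s_0<s_1<\dots<s_K$ and let decoder $j$ recover a Gaussian observation of $Y$ at SNR $s_j$.

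**Budgets.** Let $q_0=0$, and let $q_j$ be the largest chain sum over increasing sequences of indices ending at $j$. Then $q$ is nondecreasing, $q_K\le\Lambda(s)$, and
$$q_j-q_i\ge I_j(s_j)-I_j(s_i)\qquad(0\le i<j).\tag{11}$$

**Three laws.** Let $W_k=s_kY+\mathcal B_{s_k}$, with $\mathcal B$ a Brownian motion in $\mathbb R^d$. Denote the law of $(W_1,\dots,W_K)$ by $\mathbb P^y$ when $Y=y$, by $\mathbb P^j$ when $Y=O\bar V_j$, and by $\nu$ when $Y$ is standard Gaussian. Put $c_k=\frac12\log(1+s_k)$.

The vector $W_k$ is a sufficient statistic for $W_{\le k}$. A direct computation shows that $\frac1d\log\frac{d\mathbb P^y}{d\nu}(W_{\le k})\to c_k$ in $\mathbb P^y$-probability, uniformly in $y\in S$. By Lemma B.2, in $\mathbb P^j$-probability,
$$\frac1d\log\frac{d\mathbb P^j}{d\nu}(W_{\le k})\ \to\ c_k-I_j(s_k).\tag{12}$$
Fix $\varepsilon>0$. Call $w_{\le j}$ *typical* if (12) holds to within $\varepsilon$ for every $k\le j$.

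**Encoder.** A node at depth $k-1$ with history $w_{<k}$ has $\lceil e^{d(c_k-c_{k-1}+2\varepsilon)}\rceil$ children. Their values are drawn independently from $\nu(\cdot\mid w_{<k})$. Each child also has an independent uniform label, taking one of $\lceil e^{d(q_k-q_{k-1}+5\varepsilon)}\rceil$ values.

The encoder scans the children and moves to the first one accepted. It accepts a child with probability
$$\min\Big\{1,\ e^{-d(c_k-c_{k-1}+\varepsilon)}\,\frac{d\mathbb P^y}{d\nu}(w_k\mid w_{<k})\Big\}.$$
If none is accepted, it takes the first child. It stores the $K$ labels, at rate $q_K+5K\varepsilon+o(1)$.

Under $\mathbb P^y$, the truncation at $1$ is active with probability $o(1)$. So with probability $1-o(1)$ a child is accepted at every depth, and the chosen path is within $o(1)$ of $\mathbb P^y$ in total variation. Under model $(j,O)$, its first $j$ values are therefore typical with probability $1-o(1)$.

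**Decoder.** Decoder $(j,O)$ looks for a typical path of depth $j$ with the stored labels. Condition on the input and on a successfully chosen typical path. An unchosen child of a node on that path has law at most $2\nu(\cdot\mid w_{<k})$, since the acceptance probability is at most $1/2$ for large $d$. Its descendants have their original conditional laws.

Consider the paths that agree with the true one exactly up to depth $i<j$:

- There are $O(e^{d(c_j-c_i+2\varepsilon(j-i))})$ of them.
- By a change of measure from $\nu$ to $\mathbb P^j$, each is typical with probability at most $2e^{-d(c_j-c_i-I_j(s_j)+I_j(s_i)-2\varepsilon)}$.
- Independently, each has the stored labels with probability at most $e^{-d(q_j-q_i+5\varepsilon(j-i))}$.

By (11), the product of these three quantities is $O(e^{-d\varepsilon})$. So the decoder finds the true path with probability $1-o(1)$. It outputs $\mathbb E[Y\mid W_j]$, or $0$ if the search fails. Squared errors are at most $4d$, so its error is at most the MMSE at SNR $s_j$, plus $o(d)$. By rotation invariance, these bounds do not depend on $O$. □

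### F.2 Proof of Proposition 4.3

Store the extra bit $\mathbf 1\{z\cdot y\le z_0\}$, where $(z,z_0)$ is a standard Gaussian vector taken from the seed. By the Cramér–Wold theorem, the law of $(z,z_0,\text{bit})$ determines the input law $P$. It also depends weakly continuously on $P$. The laws on $S$ form a compact set, so a minimum-distance estimate $\hat P$ from the other $n-1$ vectors converges weakly to $P$.

The acceptance probabilities are continuous in $y$, and the tree is finite. So the law of (seed, word) is continuous in $y$ in total variation. The risks $y\mapsto\mathbb E|y-\hat Y|^2$ of all decoders with $|\hat Y|\le\sqrt d$ are therefore bounded and equicontinuous. Their $\hat P$-averages converge uniformly to their $P$-averages. Hence the Bayes decoder for $\hat P$ asymptotically attains the Bayes risk for $P$. □
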